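# From detecting to recovering low rank coupling between continuous signals and arbitrary point processes: a log log n law for the number of trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupling between $n$ point processes and $p$ continuous signals is commonly summarized by the leading singular value and vectors of a trial-averaged matrix. The theory behind this practice covers independent Poisson processes without coupling. We determine what can be inferred when the processes interact arbitrarily, assuming only that the fluctuations of successive trials are martingale differences with bounded covariance. Let $p/n\to\alpha$, and let the coupling have rank one and signal-to-noise ratio $\theta^2$ after averaging $K$ trials. First, it can be detected down to the Gaussian threshold $\theta^2=\sqrt\alpha$ if and only if $K\to\infty$. Second, we compute the limiting minimax error of estimation. Suppose $(\log_2\log_2 n)/K\to\kappa$. If $(1-\kappa)\theta^2<\sqrt\alpha$, no estimator improves on the zero matrix. If $(1-\kappa)\theta^2>\sqrt\alpha$, polynomial-time estimators approach the optimal error for Gaussian noise. To first order, arbitrary dependence therefore costs $\log_2\log_2 n$ trials, and there is a phase in which coupling can be detected but not recovered. With fewer than $(1-\epsilon)\log_2\log_2 n$ trials, recovery is impossible even for i.i.d. trials and a diverging signal-to-noise ratio.

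## 1 Introduction

Many recordings pair a large number of event sequences with a large number of continuous signals. In electrophysiology, the events are the spikes of $n$ neurons and the signals are $p$ channels of Local Field Potential. Summing each signal over the spike times of each neuron gives a $p\times n$ coupling matrix. Generalized Phase Locking Analysis uses its largest singular value to decide whether the population is coupled to the field. It uses the associated singular vectors to describe which channels and neurons take part, and at which phases (Safavi et al., 2023; Khani et al., 2026).

The statistical basis of this method is due to Safavi, Logothetis and Besserve (2021). For independent homogeneous Poisson processes, they proved that the spectrum follows the Marchenko-Pastur (MP) law. With equal rates and of order $n^2$ trials, they also proved that the largest eigenvalue converges to the edge of that law. They left open the behavior under actual coupling, and the extension to Hawkes processes and random signals.

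For Gaussian noise, detection and estimation are well understood. Both become possible at the threshold where an outlier leaves the spectrum (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012; Onatski et al., 2013), and the optimal error is explicit (Shabalin and Nobel, 2013; Gavish and Donoho, 2017; Miolane, 2017).

Two lines of work relax Gaussianity. Universality theorems compare a sum of random matrices with a Gaussian matrix (Brailovskaya and van Handel, 2024; Tropp, 2026). They need bounds on the operator norms of the summands that second moments do not supply, and applying them across trials requires at least a power of $\log n$ trials. Ding, Hopkins and Steurer (2020) reach the Gaussian threshold from a single matrix with only two moments, but its entries must be independent. Entries of a coupling matrix are dependent, since one spike affects a whole column and neurons interact.

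Two questions thus remain. (1) Can coupling be detected at the Gaussian threshold when only a second moment bound is known? (2) How many trials are then needed to recover its pattern, and with what accuracy?

We answer both. Suppose Gaussian noise would require a diverging number $K_c$ of trials. Then, to first order, the worst case requires
$$K_c\ \text{ trials for detection,}\qquad K_c+\log_2\log_2 n\ \text{ trials for recovery.}$$
Once recovery is possible, it is as accurate as for Gaussian noise with all trials available.

Our test averages products of matrices from distinct trials. Such U-statistics (Hoeffding, 1948) are related to the pairwise phase consistency of Vinck et al. (2012), the cycle statistics of Kong and Valiant (2017), and the self-avoiding walks of Ding et al. (2020). Our estimator then reduces the dimension repeatedly, a strategy used for other purposes in robust mean estimation (Lai et al., 2016; Bateni et al., 2022). The main new fact is that one fresh trial can square the relative dimension of the space of candidate patterns, and in the worst case can do no better. Complete proofs are in the appendix.

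## 2 Background

### 2.1 Spike-field coupling matrices

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$ respectively. We write $\langle A,B\rangle=\operatorname{tr}A^HB$, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator or Euclidean norm.

In each of $K$ trials we observe $n$ counting processes $N^{(k)}$ and a signal $x^{(k)}:[0,T]\to\mathbb F^p$. As in Safavi et al. (2021), the signal is *whitened*: $\int x\,dt=0$, $\frac1T\int xx^Hdt=I$, and $\int xx^\top dt=0$ in the complex case. Given reference rates $\lambda=(\lambda_j)$ and a dispersion constant $\sigma$, set
$$X_k=\frac{\sqrt K}{\sigma\sqrt n}\int_0^Tx^{(k)}(t)\,dN^{(k)}(t)^\top\,\operatorname{diag}(T\lambda)^{-1/2}.\tag{1}$$
Let $\bar X$ be the trial average. For $\sigma=1$, $\bar X\bar X^H$ is the matrix studied by Safavi et al. (2021).

### 2.2 Martingale fluctuations

Our only hypothesis on the noise is the following.

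**Assumption 1.** *The $p\times n$ matrices $X_1,\dots,X_K$ are adapted to a filtration $(\mathcal F_k)$. There is a deterministic matrix $C$ such that, for all $k$ and all $A\in\mathbb F^{p\times n}$,*
$$\mathbb E[X_k\mid\mathcal F_{k-1}]=C,\qquad \mathbb E\big[(\operatorname{Re}\langle A,X_k-C\rangle)^2\mid\mathcal F_{k-1}\big]\le\frac K{\beta n}\|A\|_F^2 .$$

Throughout, $G,G_1,G_2,\dots$ are independent $p\times n$ matrices with i.i.d. centered Gaussian entries of variance $1/n$, circular if $\mathbb F=\mathbb C$. Equality holds in Assumption 1 for *Gaussian trials* $X_k=C+\sqrt K\,G_k$, whose average has the law of $C+G$.

**Remark 1 (models covered).** Whitening gives $\frac1T\int(\operatorname{Re}a^Hx)^2dt=\|a\|^2/\beta$. For a fixed signal and i.i.d. trials, Assumption 1 therefore holds whenever
$$\operatorname{Var}\Big(\sum_j\int f_j\,dN_j\Big)\le\sigma^2\sum_j\lambda_j\int f_j^2\,dt\quad\text{for all real }f_j .$$
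This covers independent Poisson processes with intensities at most $\sigma^2\lambda_j$. It also covers stationary Hawkes networks with mean rates $\lambda$ and kernel matrix $h\ge0$. Their spectral matrix is $(I-\hat h)^{-1}D(I-\hat h)^{-H}$ with $D=\operatorname{diag}\lambda$ (Hawkes, 1971). One may thus take $\sigma=1/(1-\eta)$ if $\eta=\|D^{-1/2}(\int h)D^{1/2}\|<1$.

The signals may also be driven by past spikes. Suppose they are predictable and whitened in each trial, and that no two neurons fire simultaneously. Let the intensities be $\lambda^0_j(t)+\operatorname{Re}(x(t)^Hc_j)\le\sigma^2\lambda_j$, with fixed vectors $c_j$ and a known predictable baseline $\lambda^0$. After replacing $dN$ by $dN-\lambda^0dt$ in (1), Assumption 1 follows from the Itô isometry.

**Remark 2 (lower bounds apply to spike trains).** Let $(X_k)$ satisfy Assumption 1 and let $x$ be any bounded whitened signal. Given $X_k$, draw independent Poisson processes with the nonnegative intensities
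$$a\beta\big(\|X_k\|_F\sup\nolimits_t\|x(t)\|+\operatorname{Re}(x(t)^HX_ke_j)\big),\qquad j\le n.$$
Then $\tilde X_k=(aT)^{-1}\int x\,dN^{(k)\top}$ has the form (1) and conditional mean $X_k$. For fixed $n$, it adds $O(1/a)$ to the covariance given the past. For large $a$, the matrices $(1-1/n)\tilde X_k$ satisfy Assumption 1 with mean $(1-1/n)C$. The spikes are a randomization of the $X_k$, so our lower bounds also hold for procedures that see entire spike trains.

### 2.3 Random matrix theory

We always assume $p/n\to\alpha\in(0,\infty)$. Let $\mu_\alpha$ be the MP law, the limiting spectral distribution of $GG^H$. The map
$$z(s)=(1+s)(\alpha+s)/s$$
is a bijection from $\{0<|s|<\sqrt\alpha\}$ to the complement of $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ in $\mathbb C$. At $z=z(s)$, the normalized traces of $(z-GG^H)^{-1}$ and $(z-G^HG)^{-1}$ have the limits
$$g=\frac s{\alpha(1+s)},\qquad \tilde g=\frac s{\alpha+s}.\tag{2}$$
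We use two further results.

- **(R1)** For unit vectors $u,v$ and $0\le s<\sqrt\alpha$, $\|\sqrt s\,uv^H+G\|\to1+\sqrt\alpha$ in probability (Benaych-Georges and Nadakuditi, 2012).
- **(R2)** If $f$ is analytic near $[0,(1+\sqrt\alpha)^2]$, then $\operatorname{tr}f(GG^H)-p\int f\,d\mu_{p/n}$ is bounded in probability (Bai and Silverstein, 2004, Theorem 1.1).

For $s>\sqrt\alpha$ put
$$\Omega_u(s)=\frac{s^2-\alpha}{s(s+\alpha)},\qquad\Omega_v(s)=\frac{s^2-\alpha}{s(s+1)},\qquad\Omega=\Omega_u\Omega_v,$$
and let $\Omega(s)=0$ for $s\le\sqrt\alpha$. The first two are the limiting squared overlaps of $u$ and $v$ with the leading singular vectors of $\sqrt s\,uv^H+G$.

## 3 Detection of multivariate coupling

### 3.1 Mathematical formulation

For $\theta>0$, let $\mathcal P_n(\theta)$ be the set of laws satisfying Assumption 1 with $C$ of rank one and $\big|\|C\|-\theta\big|\le n^{-1/4}$. Let $\mathcal P_n(0)$ be the set with $C=0$. Denote by $e_n(\theta)$ the smallest sum of the two worst-case error probabilities of a test between these sets.

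Fix $\ell\ge1$, and write $(m)_j=m(m-1)\cdots(m-j+1)$. For a set $\mathcal K$ of trials, define the Hermitian matrix
$$W=\frac1{(|\mathcal K|)_{2\ell}}\sum_{\substack{k_1,\dots,k_{2\ell}\in\mathcal K\\ \text{distinct}}}X_{k_1}X_{k_2}^H\cdots X_{k_{2\ell-1}}X_{k_{2\ell}}^H.\tag{3}$$
Define $W'$ in the same way from the matrices $X_k^H$. These are unbiased estimates of $(CC^H)^\ell$ and $(C^HC)^\ell$.

**Theorem 1.** *If $K\to\infty$ and $\theta^2>\sqrt\alpha$, then $e_n(\theta)\to0$. Specifically, with $W$ computed on all trials, the test that rejects when $\operatorname{tr}W\ge\theta^{2\ell}/2$ has total error at most $16\ell(\alpha/\theta^4)^\ell+o(1)$.*

*If $\theta^2<\sqrt\alpha$, or if $K$ is bounded and $\theta$ is any constant, then $\liminf e_n(\theta)>0$, even for i.i.d. trials.*

*Sketch of the proof.* The matrix $W$ is affine in each trial, so its second moments are largest for Gaussian trials. There they are computed by counting walks. The lower bounds use the second moment of a likelihood ratio. See Appendices A.1 and A.2.

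### 3.2 Application to significance assessment

Let $V$ be the mean of $(\operatorname{tr}W)^2$ for Gaussian trials with $C=0$. By Lemma 1 below, $\mathbb P(\operatorname{tr}W\ge y)\le V/y^2$ for all $y>0$ and every law in $\mathcal P_n(0)$. This gives conservative p-values at any sample size.

The MP threshold has no such guarantee. Let $X_k$ have a single nonzero entry of modulus $\sqrt{Kp}$, with uniform position and uniform sign or phase. Assumption 1 holds with $C=0$. Yet if $K=o(n)$, then $\|\bar X\|\ge\sqrt{p/K}\to\infty$ with probability tending to one.

## 4 Recovery of multivariate coupling

### 4.1 Mathematical formulation

Define the relative minimax error
$$R_n(\theta)=\inf_{\widehat C}\ \sup_{\mathcal P_n(\theta)}\ \theta^{-2}\,\mathbb E\|\widehat C-C\|_F^2 .$$
The zero estimator has error $1+o(1)$. Our main result is the following.

**Theorem 2.** *Assume $(\log_2\log_2n)/K\to\kappa\in[0,\infty]$. Then*
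$$\lim_{n\to\infty}R_n(\theta)=\begin{cases}1,&\text{if }(1-\kappa)\theta^2<\sqrt\alpha,\\[4pt]1-\dfrac{(\theta^4-\alpha)^2}{\theta^4(\theta^2+\alpha)(\theta^2+1)},&\text{if }(1-\kappa)\theta^2>\sqrt\alpha.\end{cases}$$

The second value is $1-\Omega(\theta^2)$, the optimal error for $K$ Gaussian trials. For $0<\kappa<1$, the error is therefore discontinuous at the threshold. For example, take $p=n$ and $K\sim2\log_2\log_2n$. Detection starts at $\theta^2=1$. The error stays at $1$ until $\theta^2=2$, where it drops to $3/4$.

*Sketch of the proof.* Above the Gaussian threshold, $W$ and $W'$ locate a fixed share of $C$ in subspaces of dimension $\varepsilon n$. On these subspaces, the noise of a fresh trial has squared Frobenius norm of order at most $K\varepsilon^2n$. It thus has at most that order of singular values comparable to $\theta$. Each further trial essentially squares $\varepsilon$, so $\log_2\log_2n$ trials isolate the pattern.

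For the lower bound, the first trials are Gaussian and stay below the threshold. The next trial hides $C$ among order $n$ decoys drawn from an approximate posterior. The remaining trials eliminate decoys no faster than by squaring their relative number. See Appendices A.3 and A.5.

That construction uses dependence between trials. The need for $\log_2\log_2n$ trials persists without it.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Let $K\le(1-\epsilon)\log_2\log_2n$ and $0<\theta_n\le\exp((\log n)^{\epsilon/2})$. There is a prior on laws of i.i.d. trials satisfying Assumption 1, with $C=\theta_nuv^H$ and $\|u\|=\|v\|=1$, under which every estimator $\widehat C$ and every unit-norm estimator $\widehat u$ satisfy*
$$\mathbb E\|\widehat C-C\|_F^2\ge\theta_n^2\big(1-n^{-1+o(1)}\big),\qquad\mathbb E|\widehat u^Hu|^2\le n^{-1+o(1)}.$$

Up to a factor $n^{o(1)}$, no estimate of $u$ is better than a random guess.

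*Sketch of the proof.* The noise of each trial is a translation of $\{0,1\}^h$ with random signs and deletions. The $K$ translations generate cubes, and a cube on which all signs are positive carries an exact copy of the signal. As in the cube lemma of Szemerédi (1969), such cubes abound while $2^K$ is much smaller than $\log n$. See Appendix A.4.

### 4.2 Application to estimation

Assume $\kappa<1$. Fix $\ell$ and a small $\delta>0$, and let $L=\lceil\log_2\log_2n\rceil$. For $0\le t\le L$ set
$$\varepsilon_t=\delta^3\,8^{-t-1}\,2^{-2^t},\qquad m_t=\lceil\max(n\varepsilon_t,n^{1/3})\rceil,\qquad b_t=\lceil\delta2^{-t}K\rceil.$$
Let $\mathcal K_0$ be the first $\lfloor(1-3\delta)K\rfloor-L-2$ trials. Let $\mathcal B_0,\dots,\mathcal B_L$ be the next consecutive batches, of sizes $b_0,\dots,b_L$. Let $\mathcal B_*$ be the last $b_0$ trials. These sets are disjoint. Write $\bar X_{\mathcal B}$ for the average over a batch.

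1. Compute $W,W'$ on $\mathcal K_0$. Let $P_0,Q_0$ project onto their $m_0$ leading singular vectors.
2. For $t=0,\dots,L$, form $Y_t=P_t\bar X_{\mathcal B_t}Q_t$, viewed as a map between the ranges of $Q_t$ and $P_t$. For $t<L$, let $P_{t+1},Q_{t+1}$ project onto its $m_{t+1}$ leading left and right singular vectors. Let $(\widehat u,\widehat v)$ be the leading singular pair of $Y_L$.
3. Compute $P_*,Q_*$ as in step 1, from all trials outside $\mathcal B_*$. With $Y_*=\bar X_{\mathcal B_*}$, form
$$\frac{(P_*Y_*\widehat v)(\widehat u^HY_*Q_*)}{\widehat u^HY_*\widehat v},\tag{4}$$
taken to be zero if the denominator vanishes. Let $\widehat C$ be its projection onto the Frobenius ball of radius $2\theta$.

For fixed $\ell$ the running time is polynomial. Neither $\theta$ nor $\sigma$ is needed, except in the last projection, which only serves to bound the loss.

**Theorem 4.** *Take upper limits of the worst-case error as $n\to\infty$, then $\ell\to\infty$, then $\delta\to0$.*

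*(a) If $(1-\kappa)\theta^2>\sqrt\alpha$, the limit of $\mathbb E\|\widehat C-C\|_F^2$ over $\mathcal P_n(\theta)$ is at most $\theta^2(1-\Omega(\theta^2))$.*

*(b) If $\kappa=0$ and $C$ has any fixed nonzero singular values $\theta_1,\dots,\theta_r$, the limit of $\mathbb E\|Y_L-C\|_F^2$ is at most $\sum_a\theta_a^2(1-\Omega(\theta_a^2))$.*

The bound in (b) is the error of optimal singular value shrinkage in Gaussian noise (Gavish and Donoho, 2017). It is reached here without knowing the rank.

## 5 Discussion

#### Insights for data analysis

Departures from Poisson statistics can invalidate the singular value decomposition of the trial average. They cost very little information, provided the trials are kept separate. Once $K\gg\log\log n$, no interaction between neurons is asymptotically worse than Gaussian noise with the same covariance bound.

Detection and interpretation are nevertheless different tasks. When $(1-\kappa)\theta^2<\sqrt\alpha<\theta^2$ and $K\to\infty$, coupling can be established with vanishing error while its pattern cannot be estimated in the worst case, whatever the computing power.

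#### Limitations and extensions

The thresholds are asymptotic, the constants in the estimator have not been tuned, and the cases of equality are not treated. The test needs a valid bound $\sigma$, which is pessimistic when a few modes carry most of the noise. The spike trains of Remark 2 have rates and dispersion that grow with $n$.

For i.i.d. trials, our proofs give the formula of Theorem 2 when $\kappa=0$, when $\kappa>1$, and above the threshold. Whether independence between trials lowers the threshold for $0<\kappa\le1$ remains open.

## Conclusion

Under a covariance bound alone, rank one coupling between point processes and continuous signals can be detected at the Gaussian threshold with any diverging number of trials. Recovering it takes $\log_2\log_2n$ additional trials to first order, and is then as accurate as in the Gaussian model.

## A Proofs of main text theorems

In A.1–A.3, $C=\sum_{a\le r}\theta_au_av_a^H$ is a singular value decomposition with fixed $r$ and $\theta_1\ge\dots\ge\theta_r>0$. All upper bounds are uniform over the singular vectors and over the laws satisfying Assumption 1. Changes of size $o(1)$ in the $\theta_a$ affect only the $o(1)$ terms.

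### A.1 Second moments of cross-trial products

**Lemma 1.** *Let $F(X_1,\dots,X_K)$ take values in a Euclidean space and be real-affine in each argument. Then $\mathbb E\|F\|^2$ is at most its value for Gaussian trials with the same $C$.*

*Proof.* Take the $G_k$ independent of $\mathcal F_K$, and replace $X_k$ by $C+\sqrt KG_k$ in the order $k=K,\dots,1$. At step $k$, condition on $\mathcal F_{k-1}$ and $G_{k+1},\dots,G_K$. Then $F=a+B(X_k-C)$ with $a$ fixed and $B$ real-linear, so its conditional second moment is $\|a\|^2+\mathbb E\|B(X_k-C)\|^2$. Each real coordinate of $B$ has the form $\operatorname{Re}\langle A,\cdot\rangle$. By Assumption 1, the replacement does not decrease this quantity. ∎

**Lemma 2.** *Fix $\ell$, and let $K\to\infty$ and $|\mathcal K|/K\to\rho>0$. Then*

1. $\mathbb E|u_b^HWu_a-\theta_a^{2\ell}\mathbf 1_{a=b}|^2=o(1)$;
2. $\mathbb E\|Wu_a\|^2\le\sum_{j=0}^{2\ell}\theta_a^{4\ell-2j}\rho^{-j}\alpha^{\lceil j/2\rceil}+o(1)$;
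3. $\mathbb E\|W\|_F^2\le p\,\big((\alpha/\rho^2)^\ell+o(1)\big)$;
4. $\mathbb E|\operatorname{tr}W-\sum_a\theta_a^{2\ell}|^2\le2\ell(\alpha/\rho^2)^\ell+o(1)$.

*The same holds for $W'$, with $v_a$, $\lfloor j/2\rfloor$ and $n$ in place of $u_a$, $\lceil j/2\rceil$ and $p$.*

*Proof.* By Lemma 1 we may assume Gaussian trials. By rotation invariance we may take $u_a=e_a$ and $v_a=e_a$. Regard the rows and columns as the vertices of a complete bipartite graph. Call the first $r$ rows and columns *special*, and the others *free*.

An entry $W_{xy}$ is a sum over walks of length $2\ell$ from row $x$ to row $y$. Expanding $X_k=C+\sqrt KG_k$ marks each step as signal or noise. A signal step joins row $a$ and column $a$ for some $a\le r$, and has weight $\theta_a$. The centering in 1 and 4 removes the walks with no noise step.

Sum over the trial labels of the signal steps. The noise factor of a marked walk with $j$ noise steps is then $K^{j/2}/(|\mathcal K|)_j$ times a sum, over distinct labels, of products of $j$ Gaussian entries. Two such factors are orthogonal unless their noise steps cover the same multiset of edges. In that case, each edge-preserving bijection between the noise steps contributes to their inner product a nonnegative amount, at most
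$$\frac{K^j}{(|\mathcal K|)_j}\,n^{-j}=(1+o(1))(\rho n)^{-j}.$$

Free vertices lie only on noise steps, so two such walks visit the same free vertices. Pairs with $j$ noise steps and $f$ free vertices therefore contribute $O(n^{f-j})$ in total. A maximal run of $i$ noise steps visits at most $i+1$ vertices, and an end adjacent to a signal step is special.

In 1, both ends of every run are special, so $f\le j-1$.

In 2, the last vertex of every run is special, so $f\le j$. Equality requires the noise steps to form an initial path through $j$ distinct free vertices. The remaining steps then stay on the edge between row $a$ and column $a$. The second walk has the same form, start and noise edges, so it equals the first. There are at most $p^{\lceil j/2\rceil}n^{\lfloor j/2\rfloor}$ such walks.

In 3, $f\le j+1$, with equality only for a self-avoiding path of $2\ell$ noise steps. The second walk again equals the first, and there are at most $p^{\ell+1}n^\ell$ choices. All other pairs contribute $O(1)$.

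In 4 the walks are closed. If there is a signal step, then $f\le j-1$. Otherwise $f\le j=2\ell$, with equality only for a cycle through distinct vertices. There are at most $(pn)^\ell$ choices for the first walk, and then at most $2\ell$ for the second walk and the bijection.

For $W'$, the walks start from a column and the argument is identical. ∎

### A.2 Proof of Theorem 1

By part 4 of Lemma 2 and Chebyshev's inequality, each error probability of the test is at most $8\ell(\alpha/\theta^4)^\ell+o(1)$. Since $\ell$ is arbitrary, $e_n(\theta)\to0$.

For $\theta^2<\sqrt\alpha$ we use the standard second moment argument (e.g. Perry et al., 2018). Take Gaussian trials and $C=\theta uv^H$, with the coordinates of $\sqrt p\,u$ and $\sqrt n\,v$ independent and uniform on the unit sphere of $\mathbb F$. Such a coordinate $\xi$ satisfies $\mathbb Ee^{\operatorname{Re}\bar z\xi}\le e^{|z|^2/2\beta}$. With an independent copy $(\tilde u,\tilde v)$, the likelihood ratio has second moment
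$$\mathbb E\,e^{\beta n\theta^2\operatorname{Re}(u^H\tilde u\,\tilde v^Hv)}\le\mathbb E\,e^{\beta n\theta^4|u^H\tilde u|^2/2}\le(1-\theta^4n/p)^{-\beta/2}.$$
The last step writes $e^{|z|^2/2}$ as a Gaussian average of linear exponentials. This moment is bounded, so by Cauchy-Schwarz the two error probabilities cannot both tend to zero along any subsequence.

For bounded $K$, choose $\gamma\in(0,1)$ with $\gamma\theta^2<\sqrt\alpha$. Let $X_k=C+\eta_k\sqrt{K/\gamma}\,G_k$ with independent Bernoulli($\gamma$) variables $\eta_k$. Assumption 1 holds. With probability $\gamma^K$ all the $\eta_k$ equal one. On that event the problem is the previous one, with $\gamma\theta^2$ in place of $\theta^2$. ∎

### A.3 Proof of Theorem 4

In Lemma 3, limits and $o_P(1)$ refer to $n\to\infty$ followed by $\ell\to\infty$.

**Lemma 3.** *In the setting of Lemma 2, let $P,Q$ project onto the $m_0$ leading singular vectors of $W,W'$. Then*
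$$\liminf\mathbb E\|PCQ\|_F^2\ge\sum_a\theta_a^2\,\Omega(\rho\theta_a^2).\tag{5}$$
*If $r=1$ and $s=\rho\theta_1^2>\sqrt\alpha$, then for every $c>0$,*
$$\limsup\mathbb P\big(\|PCQ\|\le c\theta_1/2\big)\le c/\Omega_u(s)+c/\Omega_v(s).\tag{6}$$

*Proof.* Write $C=U\Theta V^H$. Let $a=1,\dots,r_+$ be the indices with $s_a=\rho\theta_a^2>\sqrt\alpha$, and let $\Theta_+$ be the corresponding block of $\Theta$. We may assume $r_+\ge1$. Let $w,w'$ have the columns $\theta_a^{-2\ell}Wu_a$ and $\theta_a^{-2\ell}W'v_a$, for $a\le r_+$. Put $\Phi=w^Hw$ and $\Phi'=w'^Hw'$. Summing the geometric series in part 2 of Lemma 2 gives
$$\limsup\mathbb E\Phi_{aa}\le1/\Omega_u(s_a),\qquad\limsup\mathbb E\Phi'_{aa}\le1/\Omega_v(s_a).\tag{7}$$

We have $\|(I-P)W\|^2\le\|W\|_F^2/m_0$. By part 3, column $a$ of $(I-P)w$ therefore has mean squared norm at most $(\alpha/\varepsilon_0)(\alpha/s_a^2)^\ell+o(1)$, which vanishes as $\ell\to\infty$. The same argument applies to $w'$. Together with part 1, this yields
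$$U^HPw=J+o_P(1),\qquad V^HQw'=J+o_P(1),$$
where $J$ consists of the first $r_+$ columns of $I_r$. In particular $\Phi,\Phi'\succeq(1-o_P(1))I$.

On the event that $\Phi,\Phi'\succeq I/2$, set
$$B=Pw\,\Phi^{-1}\Theta_+\Phi'^{-1}w'^HQ,\qquad f=\operatorname{tr}(\Theta_+\Phi^{-1}\Theta_+\Phi'^{-1}).$$
Removing $P$ and $Q$ from $B$ shows that $\|B\|_F^2\le f$. Also $\langle C,B\rangle=f+o_P(1)$. Since $B=PBQ$,
$$\|PCQ\|_F^2\ge2\operatorname{Re}\langle C,B\rangle-\|B\|_F^2\ge f-o_P(1).\tag{8}$$
For $r=1$ we have $f=\theta_1^2/(\Phi\Phi')$, so (6) follows from (7) and Markov's inequality.

For (5), let $D=\operatorname{diag}\Omega_u(s_a)$, $D'=\operatorname{diag}\Omega_v(s_a)$ and $\Lambda=\Theta_+(DD')^{1/2}$. Let $(h_i,y_i)$ and $(h'_j,y'_j)$ be the eigenpairs of $\Psi=D^{1/2}\Phi D^{1/2}$ and $\Psi'=D'^{1/2}\Phi'D'^{1/2}$. The inequality $1/(hh')+h+h'\ge3$ gives
$$f=\sum_{i,j}\frac{|y_i^H\Lambda y_j'|^2}{h_ih'_j}\ \ge\ \operatorname{tr}\big[\Lambda^2(3I-\Psi-\Psi')\big]=:f_0.$$
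The variable $f_0$ is always defined and is at most $3\operatorname{tr}\Lambda^2$. Since $\|PCQ\|_F^2\ge0$, (8) implies $\mathbb E\|PCQ\|_F^2\ge\mathbb Ef_0-o(1)$. By (7), $\liminf\mathbb Ef_0\ge\operatorname{tr}\Lambda^2$, which proves (5). ∎

**Lemma 4.** *For fixed $\ell$ and $\delta$,* $\ \limsup_n\big(\mathbb E\|Y_L-P_0CQ_0\|_F^2\big)^{1/2}\le16\sqrt r\,\delta$.

*Proof.* Put $C_t=P_tCQ_t$ and $E_t=Y_t-C_t$. Condition on the past before batch $\mathcal B_t$, which determines $P_t$ and $Q_t$. Martingale differences are orthogonal. So for unit vectors $y,y'$, the variable $y^H(\bar X_{\mathcal B_t}-C)y'$ is centered, with second moment at most
$$\nu_t=\frac K{nb_t}\le\frac{2^t}{\delta n}.$$
It follows that $\mathbb E\|Y_t\|_F^2\le a_t:=\|C\|_F^2+\nu_tm_t^2$.

Let $R$ project onto the row space of $C_t$, which has dimension at most $r$. Then
$$(I-P_{t+1})C_t=(I-P_{t+1})Y_tR-(I-P_{t+1})E_tR.$$
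Since $\|(I-P_{t+1})Y_t\|^2\le\|Y_t\|_F^2/m_{t+1}$, the first term has mean squared Frobenius norm at most $ra_t/m_{t+1}$. For the second term, this mean is at most $r\nu_tm_t\le ra_t/m_{t+1}$. The same bounds apply to $C_t(I-Q_{t+1})$. As $C_{t+1}=P_{t+1}C_tQ_{t+1}$, we obtain
$$\big(\mathbb E\|C_t-C_{t+1}\|_F^2\big)^{1/2}\le4\sqrt{ra_t/m_{t+1}}.$$

By construction, $\varepsilon_t^2/\varepsilon_{t+1}=\delta^38^{-t}$. Hence $m_t^2/m_{t+1}\le4\max(n\delta^38^{-t},n^{1/3})$. Using $2^t\le2\log_2n$ and $m_{t+1}\ge n^{1/3}$ gives
$$a_t/m_{t+1}\le4\delta^24^{-t}+O(n^{-1/3}).$$
Summing over $t<L$ bounds the $L^2$ norm of $C_0-C_L$ by $16\sqrt r\,\delta+O(Ln^{-1/6})$.

Finally $\varepsilon_L\le1/n$, so $m_L=\lceil n^{1/3}\rceil$ and $\mathbb E\|E_L\|_F^2\le\nu_Lm_L^2\to0$. ∎

*Proof of Theorem 4.* For orthogonal projections, $\|C-PCQ\|_F^2=\|C\|_F^2-\|PCQ\|_F^2$. Part (b) thus follows from Lemma 4, from (5) with $\rho=1-3\delta$, and from the continuity of $\Omega$.

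For (a), limits now include $\delta\to0$. Let $\zeta=\widehat u^HC\widehat v$. Since $\widehat u,\widehat v$ lie in the ranges of $P_0,Q_0$, we have $\zeta=\widehat u^HC_0\widehat v$. Therefore
$$|\zeta|\ge\|Y_L\|-\|Y_L-C_0\|\ge\|C_0\|-2\|Y_L-C_0\|.$$
By Lemma 4 and by (6) with $\rho=1-3\delta-\kappa$, the variable $1/|\zeta|$ is bounded in probability.

The objects $\widehat u,\widehat v,P_*,Q_*$ are determined before $\mathcal B_*$. With $E_*=Y_*-C$, each of $P_*E_*\widehat v$, $\widehat u^HE_*Q_*$ and $\widehat u^HE_*\widehat v$ thus has mean squared norm at most $\nu_0m_0\le\delta^2+o(1)$. Because $C$ has rank one, $C\widehat v\,\widehat u^HC=\zeta C$. Hence (4) equals $P_*CQ_*+o_P(1)$.

After projection onto the ball, the difference $\widehat C-P_*CQ_*$ is bounded, so it tends to zero in $L^2$. Now apply (5) to $P_*,Q_*$, with $\rho=1-\delta$. ∎

### A.4 Proof of Theorem 3

Write $\theta=\theta_n$. Let $d=2^h$ satisfy $\min(p,n)/4<d\le\min(p,n)/2$, and put $q=\min\{1,d/(2n\theta^2)\}$.

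For each $k$, draw $g_k$ uniformly from the group $\{0,1\}^h$. For each element $y$ of the group, let $\xi_k(y)$ equal $1$ or $-1$ with probability $q/2$ each, and $0$ otherwise. All these variables are independent. Define the $d\times d$ matrix
$$Z_k=\theta\sum_y\xi_k(y)\,e_{y+g_k}e_y^\top.$$
Its entries are centered and uncorrelated, with variance $\theta^2q/d\le1/(2n)$.

Let $A_k$ be the block diagonal matrix $(\theta)\oplus Z_k$, padded with zeros to size $p\times n$. Let $w_0$ be the coordinate vector of the first block. For orthogonal matrices $O,O'$, set $X_k=OA_kO'^\top$. These trials are i.i.d. and satisfy Assumption 1, with $u=Ow_0$ and $v=O'w_0$. The prior takes $O,O'$ independent and Haar distributed.

The subgroup generated by $g_1,\dots,g_K$ has at least $d2^{-K}$ cosets, each of size at most $2^K$. Call a coset *good* if $\xi_k(y)=1$ for all $k$ and all $y$ in it. Given the $g_k$, the number $M$ of good cosets is binomial, with success probability at least $(q/2)^{K2^K}$. A binomial variable satisfies $\mathbb E(M+1)^{-1}\le1/\mathbb EM$, so
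$$\mathbb E\frac1{M+1}\le\frac{2^K}d\Big(\frac2q\Big)^{K2^K}=n^{-1+o(1)}.\tag{9}$$
Here we used $2^K\le(\log_2n)^{1-\epsilon}$ and $\log(2/q)=O((\log n)^{\epsilon/2})$.

Condition on all the $g_k$ and $\xi_k$. Let $w_1,\dots,w_M$ be the normalized indicators of the good cosets. Viewed in either $\mathbb R^p$ or $\mathbb R^n$, the vectors $w_0,\dots,w_M$ are orthonormal and satisfy
$$A_kw_i=\theta w_i,\qquad A_k^\top w_i=\theta w_i\qquad\text{for all }k.$$
The reflection $R_i$ exchanging $w_0$ and $w_i$ therefore satisfies $R_iA_kR_i^\top=A_k$.

Replacing $(O,O')$ by $(OR_i,O'R_i)$ preserves their law and leaves the data unchanged. It turns $u$ into $Ow_i$ and $C$ into $\theta(Ow_i)(O'w_i)^\top$. These $M+1$ candidates are mutually orthogonal. Averaging over $i$ gives, conditionally,
$$\mathbb E\|\widehat C-C\|_F^2\ge\theta^2\Big(1-\frac1{M+1}\Big),\qquad\mathbb E|\widehat u^Hu|^2\le\frac1{M+1}.$$
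The theorem follows from (9). ∎

### A.5 Proof of Theorem 2

The upper bounds follow from the zero estimator and Theorem 4(a). The lower bound follows from Theorem 3 when $\kappa>1$. It follows from Lemma 5 when $\kappa=0$ or $(1-\kappa)\theta^2>\sqrt\alpha$, and from Lemma 6 in the remaining case.

Lemma 5 is the known Gaussian bound (Shabalin and Nobel, 2013; Miolane, 2017). We include a proof covering both fields.

**Lemma 5.** *If $\theta^2\ne\sqrt\alpha$, then $\liminf R_n(\theta)\ge1-\Omega(\theta^2)$.*

*Proof.* Take Gaussian trials and $C=\theta uv^H$, with $u,v$ independent and uniform on the unit spheres. The average $Y=C+G$ is sufficient.

The posterior mean is equivariant under left and right rotations. It is therefore fixed by a joint sign change of any singular pair $(\widehat u_j,\widehat v_j)$ of $Y$, and by a sign change on either null space. So it is a linear combination of the matrices $\widehat u_j\widehat v_j^H$. By Jensen's inequality, the relative Bayes error is at least
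$$1-\mathbb E\sum_j|\widehat u_j^Hu|^2|\widehat v_j^Hv|^2\ \ge\ 1-\mathbb E\,(\mu_u\otimes\mu_v)(\Delta).$$
Here $\mu_u,\mu_v$ are the spectral measures of $YY^H$ at $u$ and of $Y^HY$ at $v$, and $\Delta$ is the diagonal of $\mathbb R^2$.

For nonreal $z=z(s)$, concentration on the sphere gives, in probability,
$$u^H(z-GG^H)^{-1}u\to g,\qquad v^H(z-G^HG)^{-1}v\to\tilde g,\qquad u^H(z-GG^H)^{-1}Gv\to0.$$
Apply the Woodbury formula to the Hermitian dilation of $Y$. By (2), the Stieltjes transforms of $\mu_u$ and $\mu_v$ converge to
$$\frac g{1-\theta^2zg\tilde g}=\frac s{(1+s)(\alpha-\theta^2s)},\qquad\frac{\tilde g}{1-\theta^2zg\tilde g}=\frac{\alpha s}{(\alpha+s)(\alpha-\theta^2s)}.$$

The first limit has an atom at $z=0$ only if $\alpha>1$, and the second only if $\alpha<1$. The only other singularity is $s=\alpha/\theta^2$, which lies in the disc $|s|\le\sqrt\alpha$ exactly when $\theta^2>\sqrt\alpha$. In that case the residues in the variable $z$ are $\Omega_u(\theta^2)$ and $\Omega_v(\theta^2)$. The limiting product measure thus gives mass $\Omega(\theta^2)$ to the closed set $\Delta$. The portmanteau theorem completes the proof. ∎

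**Lemma 6.** *If $0<\kappa\le1$ and $(1-\kappa)\theta^2<\sqrt\alpha$, then $\liminf R_n(\theta)\ge1$.*

*Proof.* Choose $\rho\in(1-\kappa,1)$ and $s_\infty$ with $\rho\theta^2<s_\infty<\sqrt\alpha$. Let $K_1=\lceil\rho K\rceil$ and $J=K-K_1$. For some $\epsilon>0$ and all large $n$,
$$1\le J\le(1-\epsilon)\log_2\log_2n.$$
Fix $z=z(s_\infty)$ and $z_1\in((1+\sqrt\alpha)^2,z)$. In the rest of this proof, $\alpha$ stands for $p/n$, and $s\to s_\infty$ solves $z(s)=z$ for that value of $\alpha$.

*Step 1: Gaussian trials.* Under the prior $\pi$, the vectors $u,v$ have independent centered Gaussian entries of variances $1/p$ and $1/n$, circular if $\mathbb F=\mathbb C$. Let $C=\theta uv^H$, so that $\big|\|C\|-\theta\big|\le n^{-1/4}$ with probability tending to one.

For $k\le K_1$, let $X_k=C+\theta\sqrt{K_1/s}\,G_k$. This is admissible because $K_1\theta^2/s\le K$ for large $n$. After rescaling, the average of these trials is
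$$Y=\sqrt s\,uv^H+G.$$
The deviations of the trials from their average are independent of $(Y,u,v)$. By (R1), the event $\mathcal E=\{\|Y\|^2\le z_1\}$ has probability tending to one.

*Step 2: a Gaussian approximation of the posterior.* On $\mathcal E$, define the probability measure
$$\gamma_Y(du,dv)=\frac1{\mathcal Z}\exp\Big(\beta n\sqrt s\operatorname{Re}u^HYv-\frac{\beta ns}2\big(\|u\|^2+\|v\|^2-1\big)\Big)\pi(du,dv).$$
It is centered Gaussian, with inverse covariance
$$n\begin{pmatrix}(\alpha+s)I&-\sqrt s\,Y\\-\sqrt s\,Y^H&(1+s)I\end{pmatrix}.$$
Since $z_1<z$, its covariance is at most $(B/n)I$ for a constant $B$. Gaussian integration gives
$$\frac2\beta\log\mathcal Z=n\psi(s)-\log\det(I-YY^H/z),\qquad\psi(s)=s-\alpha\log(1+s/\alpha)-\log(1+s).$$

We have $\psi(s)=\alpha\int\log(1-y/z(s))\,\mu_\alpha(dy)$. Indeed, both sides vanish as $s\to0$, and by (2) both have derivative $1-\frac1{1+s}-\frac\alpha{\alpha+s}$. By interlacing, replacing $Y$ by $G$ changes the log-determinant by $O(1)$ when both squared norms are at most $z_1$. Hence (R2) shows that $\log\mathcal Z$ is bounded in probability.

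Let $\mathbb P$ be the actual law of $(Y,u,v)$. Let $\mathbb Q$ be the measure under which $Y$ has the law of $G$ restricted to $\mathcal E$, and $(u,v)$ has conditional law $\gamma_Y$. On $\mathcal E$,
$$\frac{d\mathbb P}{d\mathbb Q}=\mathcal Z\exp\Big(-\frac{\beta ns}2(\|u\|^2-1)(\|v\|^2-1)\Big).$$
This is bounded in $\mathbb P$-probability, because both norms are $1+O_P(n^{-1/2})$. Consequently, for any events $\mathcal A_n$,
$$\mathbb Q(\mathcal A_n)\to0\quad\Longrightarrow\quad\mathbb P(\mathcal A_n)\to0.\tag{10}$$
All other variables will have the same conditional law given $(Y,u,v)$ under both measures. So (10) also applies to events involving them.

*Step 3: hiding the signal among decoys.* Off $\mathcal E$, let all remaining trials equal $C$. On $\mathcal E$, fix a small $c\in(0,1/2]$ and put
$$d_t=\lfloor nc^{2^t-1}\rfloor,\qquad1\le t\le J.$$
Our bound on $J$ gives $d_J\to\infty$. Moreover $q_t:=d_{t+1}/d_t\le1/2$ and $d_{t+1}\le4c\,d_t^2/n$.

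Set $(u_0,v_0)=(u,v)$, and draw $(u_a,v_a)$ independently from $\gamma_Y$ for $1\le a\le d_1$. Let $U,V$ have these $d_1+1$ vectors as columns, and let $\Gamma=\int uv^Hd\gamma_Y$. The next trial is
$$X_{K_1+1}=\theta\,(UV^H-d_1\Gamma).$$
Its conditional mean is $C$. Each $\operatorname{Re}\langle A,u_av_a^H\rangle$ with $a\ge1$ is a Gaussian quadratic form with variance $O(B^2\|A\|_F^2/n^2)$. Since $d_1\le cn$, this trial satisfies Assumption 1 for small $c$.

By the usual norm bound for Gaussian matrices, there is a constant $B'$, independent of $c$, such that $\mathcal E'=\mathcal E\cap\{\|U\|,\|V\|\le B'\}$ has $\mathbb P$-probability tending to one. Off $\mathcal E'$, let all later trials equal $C$.

*Step 4: eliminating decoys slowly.* Let $\Pi_1$ project $\mathbb R^{d_1+1}$ onto $e_0^\perp$. Let $\Pi_{t+1}$ project onto a uniformly random $d_{t+1}$-dimensional subspace of the range of $\Pi_t$. Put $S_t=uv^H+U\Pi_tV^H$, so that $S_1=UV^H$. On $\mathcal E'$, for $1\le t<J$, set
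$$X_{K_1+t+1}=\theta\,\frac{S_{t+1}-q_tS_t}{1-q_t}=C+\frac\theta{1-q_t}\,U(\Pi_{t+1}-q_t\Pi_t)V^H.$$
The filtration contains $(u,v)$ from the start, and every other variable from the trial at which it is first used. Since $\mathbb E[\Pi_{t+1}\mid\Pi_t]=q_t\Pi_t$, the conditional mean is $C$.

For the variance, write $\operatorname{Re}\langle A,U\Pi_{t+1}V^H\rangle=\operatorname{tr}(A'\Pi_{t+1})$, with $A'$ real symmetric and $\|A'\|_F\le B'^2\|A\|_F$. Let $y_1,\dots,y_{d_t}$ be a uniformly random orthonormal basis of the range of $\Pi_t$. The variables $y_i^\top A'y_i$ are exchangeable with constant sum, so their covariances are nonpositive. Each has variance at most $2\|A'\|_F^2/d_t^2$. Summing the first $d_{t+1}$ of them gives
$$\operatorname{Var}\operatorname{tr}(A'\Pi_{t+1})\le\frac{2d_{t+1}}{d_t^2}\|A'\|_F^2\le\frac{8cB'^4}n\|A\|_F^2.$$
For small $c$, the whole sequence of trials therefore satisfies Assumption 1 conditionally on $(u,v)$.

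*Step 5: exchangeability.* We can write $\Pi_t=O\Pi^0_tO^\top$ for all $t$, where $\Pi_t^0$ projects onto $e_1,\dots,e_{d_t}$ and $O$ is an independent Haar orthogonal matrix fixing $e_0$. Let $(\tilde u_a,\tilde v_a)$ be the columns of $(UO,VO)$. Then
$$(\tilde u_0,\tilde v_0)=(u,v),\qquad S_t=\sum_{a=0}^{d_t}\tilde u_a\tilde v_a^H.$$
Under $\mathbb Q$ and given $Y$, these columns are i.i.d. with law $\gamma_Y$, by Gaussian rotation invariance.

Permuting the indices $0,\dots,d_J$ changes neither $\mathcal E'$ nor any $S_t$. On $\mathcal E'$ it therefore leaves the data unchanged. For any estimator with $\|\widehat C\|_F\le2\theta$, it follows that
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal E'}|u^H\widehat Cv|^2\big]=\frac1{d_J+1}\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E'}\sum_{a=0}^{d_J}|\tilde u_a^H\widehat C\tilde v_a|^2\Big]\le\frac{4\theta^2B'^4}{d_J+1}\to0.$$
By (10), $\langle\widehat C,C\rangle\to0$ in $\mathbb P$-probability. Thus $\|\widehat C-C\|_F^2\ge\theta^2-o_P(1)$.

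Restricting to $\|\widehat C\|_F\le2\theta$ loses nothing, since projection onto that ball does not increase the error on $\mathcal P_n(\theta)$. The prior gives $\mathcal P_n(\theta)$ probability tending to one, so $\liminf R_n(\theta)\ge1$. This proves the lemma and completes the proof of Theorem 2. ∎
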